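\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A short proof of concentration for RDSs]{A short proof of a concentration inequality\\ for random dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Salcedo's concentration inequality for separately Lipschitz observables of a random dynamical system (RDS) driven by a bounded family of i.i.d.\ maps on a bounded metric space. The proof is one induction on the number of variables. It uses no martingale and no auxiliary lemma, and it lowers the constant $12$ to $4$. We also show that the version of the inequality localized on two or more closed sets is false as stated. We prove it with one additional term, assuming that a meeting time of the Markov chain induced on these sets has finite mean. For sets at positive distance from each other, this assumption cannot be dropped.
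\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A concentration inequality controls, at a fixed finite time, how far a function of many random variables can stray from its mean. The function need not be a sum: it is enough that each variable has a small influence on it. For independent variables, the basic results are those of Hoeffding \cite{Hoe63} and McDiarmid \cite{McD89}. For deterministic dynamics, see Collet, Mart\'inez and Schmitt \cite{CMS02} and Chazottes and Gou\"ezel \cite{CG12}.

For Markov chains, Marton \cite{Mar96} introduced an approach by transportation inequalities, and Rio \cite{Rio00} adapted McDiarmid's martingale method to dependent sequences. Djellout, Guillin and Wu \cite[Theorem 2.11 and Proposition 3.1]{DGW04} applied the latter method to random dynamical systems in which the expected distances between two orbits have a sum bounded by a multiple of the initial distance. Related results appear in \cite{BB06,CR09,DF15,Pau15,KR17}. Salcedo \cite{Sal25} only asks for a uniform bound on this sum up to the time horizon, and lets the observable depend on the maps as well as on the orbit. Her proof follows \cite[Section 23.4]{DMPS18}. It decomposes the observable into martingale differences and estimates their Laplace transforms in four lemmas, supported by two more in an appendix.

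We prove her main result, \cite[Theorem A]{Sal25}, by a direct induction. Once the first map is frozen, what remains is an observable of the same kind, with one variable fewer, along an orbit with a new initial point. So we state the estimate for all observables and all initial points at once, and only one integral over one map has to be bounded. Even the shortest form of the martingale method constructs the Doob martingale, identifies its increments at every time through the Markov property, and applies the Azuma--Hoeffding inequality. Here Fubini's theorem and one line of symmetrization replace those steps.

The ingredients are classical. Induction on the Laplace transform, together with symmetrization, is the textbook argument for products of bounded metric spaces \cite[Section 1.6]{Led01}; the symmetrization also appears in the proof of \cite[Theorem 2.3]{DGW04}. Comparing two orbits driven by the same maps is the step used in \cite{DGW04,DF15,Sal25}. Unrolled, our induction controls the same increments as the martingale method, so we claim a simplification and not a new mechanism. The point is that the product-space argument survives, although changing one map may change the entire future orbit: it only needs a bound on the change in the \emph{mean}.

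Salcedo also states a localized version, \cite[Theorem 1]{Sal25}, in which orbits are compared only when they start in the same member of a family of $\ell$ closed sets. That statement cannot be proved in its full generality, because it is false for $\ell\ge2$ (Example~\ref{ex:counter}). Our induction proves it as stated when the orbit moves between the sets deterministically, in particular when $\ell=1$. More generally, it proves it with one additional term whenever a certain meeting time has finite mean.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:main} states the main result. Its complete proof is Section~\ref{sec:proofA}, which can be read immediately afterwards. The rest of Section~\ref{sec:conc} concerns the localized version. Section~\ref{sec:examples} shows that the meeting time has finite mean when the maps permute the sets, and that concentration fails when the mean is infinite and the sets are at positive distance from each other.

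\subsection{Random dynamical systems}\label{sec:setting}

We keep the framework of \cite{Sal25}. Let $(M,d)$ be a metric space and let $(C_\varrho,\varrho)$ be a metric space of continuous maps from $M$ to itself. Let $\nu$ be a Borel probability measure on $C_\varrho$ with support $\cG$. The coordinates $F_1,F_2,\dots$ on $(\Omega,\bP)=(\cG^{\bN},\nu^{\bN})$ are independent maps with law $\nu$. For $x\in M$ and $k\ge0$, put
\[
X_k^x=F_k\circ\dots\circ F_1(x),\qquad Y_k^x=(F_{k+1},X_k^x),
\]
where $X_0^x=x$. As in \cite{Sal25}, it is understood that $\nu(\cG)=1$ and that the functions of the random maps which we integrate are measurable.

\subsubsection{Notations}
We write $\bN=\{1,2,\dots\}$, and $|A|_{\mathrm{dist}}$ for the diameter of a set $A$ in a metric $\mathrm{dist}$. The symbol $y|_k^m$ stands for $(y_k,\dots,y_m)$, which is empty if $m<k$. The space $\cG\times M$ carries the metric $d+\varrho$. For $\gamma_0,\dots,\gamma_n\ge0$, the class $\Lip_{d+\varrho}((\cG\times M)^{n+1},\gamma|_0^n)$ of \emph{separately Lipschitz} observables consists of the real functions $\varphi$ such that
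\[
|\varphi(y|_0^n)-\varphi(y'|_0^n)|\le\sum_{k=0}^n\gamma_k\,(d+\varrho)(y_k,y_k')
\]
for all $y|_0^n,\,y'|_0^n\in(\cG\times M)^{n+1}$. For $b>0$, we read $\exp(-b/0)$ as $0$ and $\exp(-b/\infty)$ as $1$.

\subsection{Main Result}\label{sec:main}

The following is \cite[Theorem A]{Sal25}, under the same hypotheses, with $4$ in place of $12$.

\begin{theoremA}\label{thm:A}
Let $n\in\bN$, let $\gamma_0,\dots,\gamma_n\ge0$ be not all zero, and put
\[
\lambda_n=\sup_{x,y\in M}\sum_{k=0}^n\bE\,d(X_k^x,X_k^y),
\qquad
\beta_n=n\,(|\cG|_\varrho+\lambda_n)\max_{0\le k\le n}\gamma_k .
\]
If $\varphi\in\Lip_{d+\varrho}((\cG\times M)^{n+1},\gamma|_0^n)$, $x\in M$ and $t>0$, then
\[
\bP\bigl(\varphi(Y^x|_0^n)-\bE\varphi(Y^x|_0^n)>t\bigr)\le\exp\Bigl(-\frac{nt^2}{4\beta_n^2}\Bigr).
\]
\end{theoremA}

The bound has content only if $\beta_n<\infty$. In that case $\cG$ and $M$ are bounded, and hence so is $\varphi$. Neither compactness, completeness nor a stationary measure is needed.

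\section{Concentration inequalities}\label{sec:conc}

The localized statements of \cite{Sal25} are made, for a fixed $n\in\bN$, under the following hypothesis.

\begin{itemize}
\item[(H)] The set $\cG$ is bounded. There are pairwise disjoint nonempty closed sets $\cI_1,\dots,\cI_\ell\subset M$ such that every $f\in\cG$ maps each $\cI_i$ into some $\cI_j$, and
\[
\lambda_n^{\cI}\coloneqq\max_{1\le i\le\ell}\ \sup_{x,y\in\cI_i}\sum_{k=0}^n\bE\,d(X_k^x,X_k^y)<\infty .
\]
\end{itemize}

Under (H), the union $\cI=\cI_1\cup\dots\cup\cI_\ell$ is bounded, and every $f\in\cG$ maps it into itself. The assertion of \cite[Theorem 1]{Sal25} is that the bound $\exp(-nt^2/(12\beta_n^2))$ holds for all $x\in\cI$, with $\lambda_n^{\cI}$ replacing $\lambda_n$ in $\beta_n$. Two points suffice to disprove it.

\begin{example}\label{ex:counter}
Take $M=\{0,1\}$ with $d(0,1)=1$, the supremum metric $\varrho$, and $\cI_1=\{0\}$, $\cI_2=\{1\}$. Let $\nu$ give mass $q\in(0,\frac12)$ to the transposition and mass $1-q$ to the identity. Then (H) holds, with $|\cG|_\varrho=1$ and $\lambda_n^{\cI}=0$. Consider
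\[
Z=\frac1n\sum_{k=1}^nX_k^0,
\]
for which $\gamma_0=0$ and $\gamma_1=\dots=\gamma_n=1/n$. The asserted bound at $t=\frac12$ is $\e^{-n/48}$.

We have $\bE X_k^0=\frac12(1-(1-2q)^k)<\frac12$. Moreover, $Z=1$ if $F_1$ is the transposition and $F_2,\dots,F_n$ are the identity. Therefore
\[
\bP\bigl(Z-\bE Z>\tfrac12\bigr)\ge q(1-q)^{n-1}.
\]
For $q=1/100$ this exceeds $\e^{-n/48}$ for all large $n$. Since $q$ can be arbitrarily small, no other absolute constant can replace $12$. The example also contradicts \cite[Theorem 2]{Sal25}, which asserts the same bound $\e^{-n/48}$ here.
\end{example}

The gap is in inequality (9) of \cite{Sal25}. There, an integral over a subset $\cG_i$ of $\cG$ is treated as an average, without being divided by $\nu(\cG_i)$. When $0<\nu(\cG_i)<1$, that inequality fails for a large constant observable.

What (H) misses is that two maps may send one point into different sets. To measure this effect, call $i$ the \emph{label} of the points of $\cI_i$. For $x\in\cI$, the labels of $(X_k^x)_{k\ge0}$ form a Markov chain with transition matrix
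\[
p(i,j)=\nu\{f\in\cG: f(\cI_i)\subset\cI_j\}.
\]
Let $T_{j,j'}$ be the first time $k\ge0$ at which two independent copies of this chain, started at $j$ and $j'$, coincide. Define
\[
\tau=\max\bigl\{\bE\,T_{j,j'}: p(i,j)\,p(i,j')>0\text{ for some }i\bigr\}\in[0,\infty].
\]
This number does not depend on $n$. It vanishes exactly when all the entries of $p$ are $0$ or $1$, which is the case if $\ell=1$. In Example~\ref{ex:counter} it equals $1/(2q(1-q))$.

\begin{theorem}\label{thm:local}
Let $n\in\bN$, and assume \textup{(H)} and $\tau<\infty$. For $\gamma_0,\dots,\gamma_n\ge0$, put
\[
\widetilde\beta_n=n\Bigl(|\cG|_\varrho+\lambda_n^{\cI}+\tau\bigl(|\cG|_\varrho+|\cI|_d\bigr)\Bigr)\max_{0\le k\le n}\gamma_k .
\]
If $\varphi\in\Lip_{d+\varrho}((\cG\times M)^{n+1},\gamma|_0^n)$, $x\in\cI$ and $t>0$, then
\[
\bP\bigl(\varphi(Y^x|_0^n)-\bE\varphi(Y^x|_0^n)>t\bigr)\le\exp\Bigl(-\frac{nt^2}{4\widetilde\beta_n^{\,2}}\Bigr).
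\]
\end{theorem}

For $\tau=0$, this gives \cite[Theorem 1]{Sal25} as stated there. In that case we also recover the weighted bound \cite[Theorem 2]{Sal25}, with $2$ in place of $12$.

\begin{theorem}\label{thm:weights}
Let $n\in\bN$, and assume \textup{(H)} and $\tau=0$. For $\gamma_0,\dots,\gamma_n\ge0$ and $0\le k\le n$, put
\[
u_k=\max_{1\le i\le\ell}\ \sup_{x,y\in\cI_i}\bE\,d(X_k^x,X_k^y),
\qquad
\alpha_k=\gamma_k|\cG|_\varrho+\sum_{j=1}^{n-k}\gamma_{k+j}u_{j-1}.
\]
If $\varphi\in\Lip_{d+\varrho}((\cG\times M)^{n+1},\gamma|_0^n)$, $x\in\cI$ and $t>0$, then
\[
\bP\bigl(\varphi(Y^x|_0^n)-\bE\varphi(Y^x|_0^n)>t\bigr)\le\exp\Bigl(-\frac{t^2}{2\sum_{k=0}^n\alpha_k^2}\Bigr).
\]
\end{theorem}

\subsection{Proof of the main result}\label{sec:proofA}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We may assume that $K\coloneqq|\cG|_\varrho+\lambda_n$ is finite. Fix $c\ge0$. We show by induction on $m\le n+1$ that, for every $\psi\colon(\cG\times M)^m\to\bR$ which is $c$-Lipschitz in each variable and every $x\in M$, the random variable $Z=\psi(Y^x|_0^{m-1})$ satisfies
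\begin{equation}\label{eq:claim}
\bE\,\e^{Z}\le(\cosh cK)^m\,\e^{\bE Z}.
\end{equation}

For $m=0$, $Z$ is constant. For $m\ge1$, freeze the first map: $Z(f,\omega)=Z_f(\omega)$ for $f\in\cG$ and $\omega\in\Omega$, where
\[
Z_f=\psi\bigl((f,x),\,Y^{f(x)}|_0^{m-2}\bigr).
\]
Put $h(f)=\bE Z_f$. Fubini's theorem and the induction hypothesis, for the function $\psi((f,x),\cdot)$ and the point $f(x)$, give $\bE Z=\int h\,\dd\nu$ and
\begin{equation}\label{eq:step}
\bE\,\e^Z=\int\bE\,\e^{Z_f}\,\dd\nu(f)\le(\cosh cK)^{m-1}\int\e^{h}\,\dd\nu .
\end{equation}
The orbits in $Z_f$ and $Z_g$ are driven by the same maps, so
\begin{equation}\label{eq:osc}
|h(f)-h(g)|\le c\Bigl(\varrho(f,g)+\sum_{k=0}^{m-2}\bE\,d\bigl(X_k^{f(x)},X_k^{g(x)}\bigr)\Bigr)\le cK .
\end{equation}
By Jensen's inequality in $g$, and then by the symmetry between $f$ and $g$,
\begin{equation}\label{eq:sym}
\begin{aligned}
\int\e^{h-\bE Z}\,\dd\nu
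&\le\iint\e^{h(f)-h(g)}\,\dd\nu(f)\,\dd\nu(g)\\
&=\iint\cosh\bigl(h(f)-h(g)\bigr)\,\dd\nu(f)\,\dd\nu(g)\le\cosh cK .
\end{aligned}
\end{equation}
Inserting this in \eqref{eq:step} proves \eqref{eq:claim}.

Now take $m=n+1$, $\psi=s\varphi$ and $c=s\max_k\gamma_k$ with $s>0$, so that $cK=s\beta_n/n$. Since $\cosh u\le\e^{u^2/2}$ and $n+1\le2n$, Markov's inequality bounds the probability in the theorem by $\exp(-st+s^2\beta_n^2/n)$. Choose $s=nt/(2\beta_n^2)$, or let $s\to\infty$ if $\beta_n=0$.
\end{proof}

\begin{remark}
Hoeffding's lemma \cite{Hoe63} states that $\bE\,\e^{W-\bE W}\le\e^{L^2/8}$ whenever $W$ takes its values in an interval of length $L$. Using it in place of \eqref{eq:sym} improves the bound of Theorem~\ref{thm:A} to
\[
\exp\Bigl(-\frac{2n^2t^2}{(n+1)\beta_n^2}\Bigr)\le\exp\Bigl(-\frac{nt^2}{\beta_n^2}\Bigr).
\]
\end{remark}

\subsection{Auxiliary results}

The two lemmas below serve only for the localized statements. The first is Doeblin's coupling, applied to the labels. For the use of coupling times in concentration inequalities, see \cite{CR09,Pau15}.

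\begin{lemma}\label{lem:coupling}
Assume \textup{(H)}. Let $y\in\cI_j$ and $y'\in\cI_{j'}$, with $\bE\,T_{j,j'}<\infty$. There is a coupling $(Y_k,Y_k')_{k\ge0}$ of the chains $Y^y$ and $Y^{y'}$ such that
\[
\sum_{k=0}^n\bE\,(d+\varrho)(Y_k,Y_k')\le\lambda_n^{\cI}+\bigl(|\cG|_\varrho+|\cI|_d\bigr)\,\bE\,T_{j,j'} .
\]
\end{lemma}

\begin{proof}
Let $(\widetilde F_k)$ be an independent copy of $(F_k)$. Let $T$ be the first time at which the orbit of $y$ under $(F_k)$ and the orbit of $y'$ under $(\widetilde F_k)$ have the same label. It has the law of $T_{j,j'}$. Put $F_k'=\widetilde F_k$ for $k\le T$ and $F_k'=F_k$ for $k>T$. The event $\{k\le T\}$ depends only on maps of index less than $k$, so $(F_k')$ is i.i.d.\ with law $\nu$. Build $Y$ from $y$ and $(F_k)$, and $Y'$ from $y'$ and $(F_k')$.

Each index $k<T$ contributes at most $|\cG|_\varrho+|\cI|_d$. On $\{T=r\}$, the two orbits lie in the same set at time $r$. From then on, both are driven by $F_{r+1},F_{r+2},\dots$, which are independent of the maps of index at most $r$. Conditionally on the latter maps, the indices $r\le k\le n$ therefore contribute at most $\lambda_n^{\cI}$ in mean.
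\end{proof}

\begin{lemma}\label{lem:split}
Assume \textup{(H)} and $\tau=\infty$. There are labels $i,a,b$ and $r\in\bN$ such that $p^r(i,a)\,p^r(i,b)>0$, while $p^k(a,\cdot)$ and $p^k(b,\cdot)$ have disjoint supports for every $k\ge0$.
\end{lemma}

\begin{proof}
Choose $i,j,j'$ with $p(i,j)\,p(i,j')>0$ and $\bE\,T_{j,j'}=\infty$. Two independent label chains form a Markov chain on a finite set of pairs. If the diagonal were accessible from every pair accessible from $(j,j')$, then $T_{j,j'}$ would have a geometric tail. Hence some pair $(a,b)$, accessible from $(j,j')$ in $r-1\ge0$ steps, does not lead to the diagonal. This pair has the required properties.
\end{proof}

\subsection{Proofs of the localized results}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Run the proof of Theorem~\ref{thm:A} for initial points in the bounded invariant set $\cI$, with
\[
K=|\cG|_\varrho+\lambda_n^{\cI}+\tau\bigl(|\cG|_\varrho+|\cI|_d\bigr).
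\]
Only the bound $|h(f)-h(g)|\le cK$ needs a new justification, and \eqref{eq:sym} uses it only for $\nu\otimes\nu$-almost every $(f,g)$.

Let $x\in\cI_i$. For almost every $(f,g)$, the labels $j$ and $j'$ of $f(x)$ and $g(x)$ satisfy $p(i,j)\,p(i,j')>0$, so that $\bE\,T_{j,j'}\le\tau$. We may compute $h(f)-h(g)$ under any coupling of $Y^{f(x)}$ and $Y^{g(x)}$. The coupling of Lemma~\ref{lem:coupling} gives
\[
|h(f)-h(g)|\le c\Bigl(\varrho(f,g)+\sum_{k=0}^{m-2}\bE\,(d+\varrho)(Y_k,Y_k')\Bigr)\le cK .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Fix $s>0$. We claim that, for $0\le k\le n+1$, every $x\in\cI$ and every function $\psi$ of $n+1-k$ variables with Lipschitz constants $s\gamma_k,\dots,s\gamma_n$, the random variable $Z=\psi(Y^x|_0^{n-k})$ satisfies
\[
\bE\,\e^Z\le\e^{\bE Z}\prod_{r=k}^n\cosh(s\alpha_r).
\]
This is trivial for $k=n+1$, and we descend on $k$ as in the proof of Theorem~\ref{thm:A}. Freezing the first map leaves a function with constants $s\gamma_{k+1},\dots,s\gamma_n$, to which the induction hypothesis applies. Since $\tau=0$, the points $f(x)$ and $g(x)$ have the same label for almost every $(f,g)$. For such pairs, \eqref{eq:osc} becomes $|h(f)-h(g)|\le s\alpha_k$, and \eqref{eq:sym} yields the factor $\cosh(s\alpha_k)$. This proves the claim.

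With $k=0$ and $\psi=s\varphi$, Markov's inequality bounds the probability by $\exp(-st+\frac12s^2\sum_r\alpha_r^2)$. Minimize over $s>0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{RDSs that permute the sets}

The localized statement was introduced in \cite{Sal25} in order to treat diffeomorphisms of the circle. In \cite[Section 5.1]{Sal25}, each map sends every interval $\cI_i$ into some $\cI_j$, and sends some $\cI_k$ into each $\cI_i$. Each map therefore permutes the labels. By the next result, Theorem~\ref{thm:local} applies to these systems.

\begin{proposition}\label{prop:perm}
Assume \textup{(H)}. If every $f\in\cG$ induces a permutation of the labels, then $\tau<\infty$.
\end{proposition}

\begin{proof}
Suppose that $\tau=\infty$, and take $i,a,b,r$ from Lemma~\ref{lem:split}. Then $a=u(i)$ and $b=v(i)$, where $u$ and $v$ are products of $r$ permutations, each induced with positive probability. For $N=\ell!$, we have $u^{N-1}(a)=i=v^{N-1}(b)$. Thus, for $k=r(N-1)$, both $p^k(a,\cdot)$ and $p^k(b,\cdot)$ charge $i$. This is a contradiction.
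\end{proof}

\subsection{RDSs without concentration}

Finally, the assumption $\tau<\infty$ cannot be removed from Theorem~\ref{thm:local}, even if the constant is allowed to depend on the system.

\begin{proposition}\label{prop:necessary}
Assume \textup{(H)}, with sets $\cI_1,\dots,\cI_\ell$ at positive distance from each other (for instance, compact sets), and assume $\tau=\infty$. There are $x\in\cI$ and $\varepsilon>0$ with the following property. For every large $N$, some $\varphi\colon(\cG\times M)^{N+1}\to\bR$, which is $\frac1N$-Lipschitz in each variable, satisfies
\[
\bP\bigl(\varphi(Y^x|_0^N)-\bE\varphi(Y^x|_0^N)>\varepsilon\bigr)\ge\varepsilon .
\]
\end{proposition}

\begin{proof}
Take $i,a,b,r$ from Lemma~\ref{lem:split}, and let $x\in\cI_i$. Let $\delta>0$ be the least distance between two of the sets, and let $U_k$ be the union of the sets $\cI_j$ with $p^k(a,j)>0$. For $N\ge2r$, define
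\[
\varphi\bigl((f_0,x_0),\dots,(f_N,x_N)\bigr)=\frac1N\sum_{k=r}^N\min\{\delta,\,d(x_k,U_{k-r})\}.
\]
This function is $\frac1N$-Lipschitz in each variable. It takes its values in $[0,L]$, where $L=\delta(N-r+1)/N>\delta/2$.

Almost surely, $Z=\varphi(Y^x|_0^N)$ equals $0$ on $\{X_r^x\in\cI_a\}$ and equals $L$ on $\{X_r^x\in\cI_b\}$. The first fact gives $\bE Z\le(1-p^r(i,a))L$. By the second, $Z-\bE Z>p^r(i,a)\,\delta/2$ with probability at least $p^r(i,b)$. Take $\varepsilon=\min\{p^r(i,a)\,\delta/2,\ p^r(i,b)\}$.
\end{proof}

\end{document}
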